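# Estimating a diffusion coefficient without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-dimensional diffusion is sampled at $n$ times in a bounded interval. The values are recorded in order, but the times are unknown and follow no model. We show that the diffusion coefficient can still be estimated, up to a constant factor, and we determine the minimax rate. If the sampling intervals differ by a factor of at most $e^\rho$, the rate is $(\rho\wedge\log n)/(\log n)^{3/2}$. It is thus $(\log n)^{-3/2}$ for comparable intervals and $(\log n)^{-1/2}$ for arbitrary intervals of polynomially small length, however smooth the coefficient is. A single estimator attains all these rates. The rate $(\log n)^{-3/2}$ also governs the estimation of $\sigma$ from a regular sample when the coefficient is $f(t)\sigma(x)$ with $f$ unknown.

*Keywords:* Minimax estimation; Adaptive estimation; Diffusion processes; Unknown sampling times; Time change; Local time

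## 1. Introduction and main results

### 1.1. Objectives

Hoffmann (1999) treats two models observed at the times $i/n$. In one the diffusion coefficient depends on the state, and in the other it depends on time. Both reduce to a regression of the squared increments, and they have the same polynomial rates. We ask whether one path can tell the two kinds of dependence apart: can $\sigma$ be estimated when the coefficient is $f(t)\sigma(x)$ and $f$ has no regularity at all? After a time change, this is the problem of estimating $\sigma$ from the list
$$X_{t_0},X_{t_1},\dots,X_{t_n}$$
when the times $t_i$ are unknown.

One might expect the answer to be no. Each increment brings its own nuisance parameter, and a large increment can always be attributed to a long interval. Moreover, a driftless diffusion sampled at equal steps of its quadratic variation is a Gaussian random walk whatever $\sigma$ is, and the intervals of this scheme have bounded ratios. The only fact we can use is that the times $t_i$ do not depend on the path. We prove that this is enough, and we find the optimal rate.

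For known times, the problem goes back to Genon-Catalot et al. (1992) and Florens-Zmirou (1993); see also Jacod (2000) and Chorowski (2018). The closest work on irregular times assumes independent, identically distributed intervals and a long horizon. In that setting Aït-Sahalia and Mykland (2003) measure the cost of not using the times in parametric models. Chorowski and Trabs (2016) obtain polynomial nonparametric rates when the intervals are observed and their law is unknown, using the spectral identification of Hansen et al. (1998). Tran et al. (2026) study a different loss of time information, namely the loss of the order, for linear equations. We know of no earlier consistency result or lower bound for a state-dependent coefficient when the times are an arbitrary unknown sequence.

### 1.2. Assumptions and construction of an estimator

(1) Let $X$ be the solution, unique in law, of
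$$X_t=x_0+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s,\qquad 0\le t\le2. \tag{1}$$
We fix positive constants $m_0,\dots,m_4$ with $m_1<m_2$, and exponents $\alpha\in(0,1]$ and $a\in(0,1)$.

**Assumption A.** The drift is Borel and $b^2(t,x)\le m_0(1+x^2)$.

**Assumption B.** We have $\sigma>0$, $m_1\le\sigma^2\le m_2$ and $|(\sigma^2)'|\le m_3$, and $(\sigma^2)'$ is $\alpha$-Hölder with constant $m_4$.

A *clock* is a deterministic sequence $\mathbf t=(0=t_0<\dots<t_n)$. Put $\Delta_i=t_i-t_{i-1}$. For $\rho\in(0,\infty]$, let $\mathscr T_n(\rho)$ be the set of clocks with
$$1\le t_n\le2,\qquad \max_i\Delta_i\le n^{-a},\qquad \max_i\Delta_i\le e^\rho\min_i\Delta_i .$$
The last condition is void for $\rho=\infty$. We observe $X_{t_0},\dots,X_{t_n}$ and nothing else.

A constant factor in $\sigma^2$ amounts to a change of the unit of time. We therefore fix an interval $D=[d,d']$, put $\theta=\log\sigma^2$, and estimate
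$$\theta_D(x)=\theta(x)-\theta(d),\qquad x\in D.$$
Let $L_t^x$ be the continuous occupation density of $X$ with respect to Lebesgue measure. Following Hoffmann (1999), we work on the event $\mathscr A=\{\inf_{x\in D}L^x_{t_n}\ge v\}$, where $v>0$ is given. For $\gamma\in[1,\infty)$, the risk of an estimator $T_n$ is
$$\mathscr R(T_n,\rho)=\sup_{b,\sigma}\ \sup_{\mathbf t\in\mathscr T_n(\rho)}E\Big\{\sup_{x\in D}|T_n(x)-\theta_D(x)|^\gamma\,1_{\mathscr A}\Big\}^{1/\gamma},$$
where $b$ and $\sigma$ range over Assumptions A and B. Conditioning on $\mathscr A$ would only divide the expectation by $P(\mathscr A)$.

(2) Suppose that $\theta'>0$ near the current position. After the path has moved up, its increments are slightly larger than before, and after it has moved down they are slightly smaller. A fixed clock cannot reproduce this dependence on the signs. Estimators of the leverage effect use the same correlation (Wang and Mykland, 2014), but they rely on the regularity of the volatility in time. Without such regularity, we have to collect the correlation over many scales, through a bounded nonlinear statistic.

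Set
$$\ell=n^{-a/16},\qquad \omega=\ell^{-\alpha/8},\qquad \tau_-=\ell/\omega,\qquad\tau_+=\ell/\sqrt\omega .$$
Then $\Lambda:=\log(\tau_+/\tau_-)=\lambda\log n$ with $\lambda=a\alpha/256$. Let $\nu$ be the probability measure
$$\nu(du,d\tau)=\frac{3}{\Lambda\ell}\,du\,\frac{d\tau}{\tau}\qquad\text{on }[\ell/3,2\ell/3]\times[\tau_-,\tau_+].$$
Put $R=16/\lambda$. Choose an odd function $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=s$ on $[0,R]$, $\psi\ge0$ on $[0,\infty)$, and $\psi'\ge-1$. The estimator has one tuning parameter $\beta$, taken from
$$\mathscr B_n=\{0\}\cup\{2^j:\ j\in\mathbb N,\ 4\|\psi\|_\infty\le2^j\le\log n\}.$$
Put $e_0=-1/60$, and $e_\beta=\beta/4$ for $\beta>0$.

Cut the sample into blocks at the indices $\kappa_0=0$ and
$$\kappa_{k+1}=\min\Big\{j>\kappa_k:\sum_{i=\kappa_k+1}^j(X_{t_i}-X_{t_{i-1}})^2\ge\ell\Big\}.$$
Block $k$ starts at the point $\xi_k=X_{t_{\kappa_k}}$. It is *complete* if $\kappa_{k+1}\le n$.

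Consider a complete block with increments $x_1,\dots,x_N$, and put $q_i=x_i^2$. For each $(u,\tau)$ define
$$u_i=\sum_{j<i}q_j,\qquad s_i=\frac{u_i-u}{\tau},\qquad \pi_i=\frac{q_i^\beta/\cosh s_i}{\sum_jq_j^\beta/\cosh s_j},\qquad\langle g\rangle=\sum_i\pi_i\,g(s_i), \tag{2}$$
and
$$\Phi=\langle\tanh\rangle,\qquad M=\sum_ix_i\psi'(s_i).$$
Thus $u$ is a position and $\tau$ a scale, both measured in realized quadratic variation. The quantity $M$ is a wavelet coefficient of the path. The quantity $\Phi\in[-1,1]$ compares the two sides of $u$: through the numbers of observations if $\beta=0$, and through the largest increments if $\beta$ is large. The block is summarized by
$$S=\frac1{e_\beta}\int\frac{\Phi M}{\tau}\,d\nu,\qquad J=\frac1{e_\beta}\int\langle\beta\psi'-\psi\tanh\rangle\,d\nu . \tag{3}$$
We write $S_k,J_k$ for block $k$. It will turn out that $S_k-\theta'(\xi_k)J_k$ is almost centred under every clock.

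To combine the blocks, we adapt Hoffmann's device of keeping visits to each spatial bin until a quota is filled. Divide $D$ into $\lceil|D|\ell^{-1/4}\rceil$ bins of equal length $h$, and put
$$c_1=2+2/m_1,\qquad K=\lfloor vh/(4c_1\ell)\rfloor .$$
In each bin, keep the complete blocks that start there, in their order of appearance. Stop as soon as the sum of their $J_k$ is at least $K$, or $K$ blocks have been kept. We say that $\beta$ is *accepted* if the sum reaches $K$ in every bin. In that case let
$$\tilde T_n^\beta(x)=\frac1K\sum_{k\text{ kept}}|I_k\cap[d,x]|\,S_k, \tag{4}$$
where $I_k$ is the bin containing $\xi_k$. The estimator $T_n^\beta$ is $\tilde T_n^\beta$ truncated at $\pm\log(m_2/m_1)$. If $\beta$ is not accepted, we put $T_n^\beta=0$.

### 1.3. Main results

Fix $\rho_0>0$ and put
$$r_n(\rho)=\frac{\rho\wedge\log n}{(\log n)^{3/2}},\qquad C_0=\log(8m_2/m_1).$$
Let $\beta(\rho)$ be the largest positive $\beta\in\mathscr B_n$ with $\beta(\rho+C_0)\le\log n$, and let $\beta(\rho)=0$ if there is none.

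**Theorem 1.** *For every $v>0$ and $\gamma\in[1,\infty)$,*
$$\limsup_{n\to\infty}\ \sup_{\rho_0\le\rho\le\infty}\ r_n(\rho)^{-1}\,\mathscr R\big(T_n^{\beta(\rho)},\rho\big)<\infty .$$

A lower bound requires that $\mathscr A$ can occur. Call $v$ *attainable* if, for some $\sigma_0^2\in(m_1,m_2)$, the occupation density of $x_0+\sigma_0W$ at time 1 exceeds $v$ throughout $D$ with positive probability. All small $v$ are attainable, because Brownian local time is positive in the interior of the range.

**Theorem 2.** *If $v$ is attainable, then for every $\gamma\in[1,\infty)$,*
$$\liminf_{n\to\infty}\ \inf_{\rho_0\le\rho\le\infty}\ \inf_{T_n}\ r_n(\rho)^{-1}\,\mathscr R(T_n,\rho)>0,$$
*where $T_n$ ranges over all estimators.*

**Remarks.** (1) For fixed $\rho<\infty$ the rate is $(\log n)^{-3/2}$. The polynomial rates of regular sampling are therefore lost even if all the intervals are known to agree within one per cent.

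(2) The rate stops deteriorating at $\rho\asymp\log n$. Allowing arbitrarily small intervals costs no more than allowing polynomial ratios.

(3) The lower bound uses two $C^\infty$ coefficients and the error at one point. The same rate thus holds in a one-parameter family, and further smoothness of $\sigma$ does not help.

(4) Here is a heuristic for the exponent $3/2$. There are about $\log n$ time scales. A clock that fluctuates by a relative amount $\mu$ at one scale leaves information of order $\mu^{-2}$ at that scale. Somewhere in the sample the fluctuations of most scales have the same sign, so the ratio constraint forces $\mu\lesssim\rho/\log n$. The total information is then $(\log n)^3/\rho^2$.

(5) The results concern rates only. The constants in our construction are far too large for practical use.

### 1.4. Adaptive estimation

The value of $\rho$ is unlikely to be known when the clock is not. Let $\hat\beta$ be the largest accepted element of $\mathscr B_n$, and put $T_n^*=T_n^{\hat\beta}$, with $T_n^*=0$ if no element is accepted. This estimator does not depend on $\rho$, and it loses nothing in the rate.

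**Theorem 3.** *For every $v>0$ and $\gamma\in[1,\infty)$,*
$$\limsup_{n\to\infty}\ \sup_{\rho_0\le\rho\le\infty}\ r_n(\rho)^{-1}\,\mathscr R(T_n^*,\rho)<\infty .$$

## 2. Proofs

Throughout, $n$ is large. The letters $C$ and $c$ denote positive constants that may depend on the fixed quantities of Section 1 and on the order of a moment. They never depend on $n,b,\sigma,\mathbf t,\rho$ or $\beta$. Put $\delta=\ell^8=n^{-a/2}$. We will often use $\beta\le\log n\le\omega$, $\ell/\tau\le\omega$ and $\sqrt\ell\le\ell^{\alpha/2}=\omega^{-4}$.

We use two inequalities for martingale differences $d_i$ and $p\ge2$ (Hall and Heyde, 1980, Theorems 2.10 and 2.12). Burkholder's inequality is $E|\sum d_i|^p\le CE(\sum d_i^2)^{p/2}$. Rosenthal's inequality is
$$E\Big|\sum d_i\Big|^p\le CE\Big(\sum E(d_i^2\mid\text{past})\Big)^{p/2}+C\sum E|d_i|^p .$$

### 2.1. Proof of Theorem 1

#### 2.1.1. Preliminary lemmas

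Let $\Gamma(x)=\int_{x_0}^xdy/\sigma(y)$, $G=\Gamma^{-1}$ and $Y=\Gamma(X)$. Then $dY=dW+\bar b\,dt$ with $\bar b=b/\sigma-\sigma'/2$. Let $\tilde P$ be the equivalent law under which $Y$ is a Brownian motion on $[0,2]$. Girsanov's formula and the Cauchy–Schwarz inequality give
$$\tilde E(dP/d\tilde P)^{1+r}=E(dP/d\tilde P)^r\le\Big\{E\exp\Big((2r^2+r)\int_0^2\bar b^2dt\Big)\Big\}^{1/2}.$$
This is bounded for small $r>0$, because $\bar b^2\le C(1+X^2)$ and $\sup_{t\le2}|X_t|$ has Gaussian tails by Gronwall's lemma. By Hölder's inequality, it suffices to prove Theorems 1 and 3 under $\tilde P$, for all $\gamma$. We work under $\tilde P$ in the rest of Section 2.1.

Write $y_i=Y_{t_i}-Y_{t_{i-1}}=\sqrt{\Delta_i}Z_i$, where the $Z_i$ are independent standard Gaussian variables. Let $\mathscr E$ be the event that

* $\max_iZ_i^2\le4\log n$;
* every run of $\lceil\sqrt n\rceil$ consecutive indices contains an $i$ with $Z_i^2\ge\frac12\log n$;
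* $\max_j|\sum_{i\le j}y_i^2-t_j|\le\ell$.

Gaussian tail bounds handle the first two conditions. By Kolmogorov's inequality, the third fails with probability at most $4n^{-a}\ell^{-2}$. Hence $\tilde P(\mathscr E^c)\le Cn^{-c}$. On $\mathscr E$ we have $y_i^2\le\delta$. Also, the square of the $i$th increment of $X$ always lies between $m_1y_i^2$ and $m_2y_i^2$.

The first lemma shows that no clock can make $J$ small.

**Lemma 1.** *Let $\mathbf t\in\mathscr T_n(\rho)$ and $\beta=\beta(\rho)$. On $\mathscr E$, every complete block has $J\ge1$.*

**Proof.** (a) Fix $u$ and put $V(\tau)=\sum_iq_i^\beta/\cosh s_i$. Then
$$\tau\,\partial_\tau\log V=\langle s\tanh s\rangle .$$
Since $q_i\le m_2\delta$, the indices with $|u_i-u|\le\tau_-$ form a run whose $q_i$ sum to at least $\tau_-$. Let $q_*$ be the largest $q_i$ in this run, and $q^*$ the largest in the block. We have $V(\tau_+)\le n(q^*)^\beta$ and $V(\tau_-)\ge q_*^\beta/2$. Therefore
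$$\int_{\tau_-}^{\tau_+}\langle s\tanh s\rangle\frac{d\tau}\tau\le\log(2n)+\beta\log(q^*/q_*). \tag{5}$$

Suppose that $\beta>0$. Then $\beta\ge4$, so $\rho\le\frac14\log n$. It follows that $\max\Delta_i\le2n^{-3/4}$ and $q_i\le8m_2n^{-3/4}\log n$. As $\tau_-\ge n^{-1/8}$, the run has at least $\lceil\sqrt n\rceil$ terms. The definition of $\mathscr E$ now gives $\log(q^*/q_*)\le\rho+C_0$.

So (5) is at most $3\log n$, whether or not $\beta=0$. By Markov's inequality,
$$\int\langle1_{|s|>R}\rangle\,d\nu\le\frac3{\lambda R\tanh R}\le\frac14 . \tag{6}$$

(b) If $\beta>0$, then (6) and the choice of $\psi$ give
$$e_\beta J\ge\beta\big(\tfrac34-\tfrac14\big)-\|\psi\|_\infty\ge\beta/4 .$$

(c) Let $\beta=0$, and put $p=\int\langle1_{1/2\le|s|\le R}\rangle\,d\nu$. Replacing $u$ by $u+\tau$ lowers each $s_i$ by 1 and multiplies each $\pi_i$ by at least $e^{-2}$. Hence
$$\langle1_{|s|<1/2}\rangle(u,\tau)\le e^2\langle1_{1/2\le|s|\le R}\rangle(u+\tau,\tau).$$
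Integrating and using (6), we get $\frac34\le p+e^2(p+3\tau_+/\ell)$, so $p\ge0.08$. The function $\psi\tanh$ is nonnegative, and it exceeds $0.23$ when $\frac12\le|s|\le R$. Thus $J\ge60\cdot0.23\cdot0.08>1$. □

The next lemma is deterministic. Consider a vector $q\in(0,\infty)^N$ with
$$N\le2n,\qquad\max q_i\le C\delta,\qquad\ell\le\sum q_i\le C\ell . \tag{7}$$
Formulas (2) and (3) define $\Phi(q)$ and $J(q)$. For $\eta\in\mathbb R^N$, write $qe^\eta=(q_ie^{\eta_i})_i$ and $\|\eta\|=\max|\eta_i|$. Let $D\Phi[\eta]$ be the derivative of $t\mapsto\Phi(qe^{t\eta})$ at $0$; it is linear in $\eta$.

For a fixed $g\in C_c^1(\mathbb R)$, the support of $g((\cdot-u)/\tau)$ lies in $(0,\ell)$. Bounding the error of a Riemann sum by its mesh times the total variation of the integrand, we obtain
$$\sum_{j<i}q_jg(s_j)=\tau\int_{-\infty}^{s_i}g+O(\delta),\qquad1\le i\le N+1. \tag{8}$$

**Lemma 2.** *Assume (7) and let $\beta\in\mathscr B_n$.*

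(i) *We have $|D\Phi[\eta]|\le C\omega\|\eta\|$. If $\|\eta\|\le\log(m_2/m_1)$, then*
$$|\Phi(qe^\eta)-\Phi(q)|+|J(qe^\eta)-J(q)|\le C\omega\|\eta\|,$$
$$|\Phi(qe^\eta)-\Phi(q)-D\Phi[\eta]|\le C\omega^2\|\eta\|^2 .$$

(ii) *Deleting the indices with $u_i\ge\ell$ changes $\Phi$ and $J$ by at most $C/n$.*

(iii) *Let $\zeta_i=\sum_{j<i}q_j\psi'(s_j)$. Then*
$$\frac1{e_\beta}\int\frac{D\Phi[\zeta]}\tau\,d\nu=J+O(\omega^{-1/2}).$$

(iv) *The function $H(y)=\int\tau^{-1}\Phi\,\psi'((y-u)/\tau)\,d\nu$ satisfies*
$$\int_{\mathbb R}H^2\le\frac C{\Lambda\ell},\qquad|H|\le\frac C{\tau_-},\qquad|H'|\le\frac C{\tau_-^2}.$$

**Proof.** (i) Along $qe^{t\eta}$, $0\le t\le1$, the first two derivatives of $s_i$ are bounded by $C\omega\|\eta\|$ and $C\omega\|\eta\|^2$. Those of the log-weight $\beta\log q_i-\log\cosh s_i$ are therefore bounded by $C\omega\|\eta\|$ and $C\omega^2\|\eta\|^2$. The latter bounds pass to $\langle g\rangle$ whenever $g,g',g''$ are bounded. Apply this to $g=\tanh$ and to $g=(\beta\psi'-\psi\tanh)/e_\beta$.

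(ii) Some index with $|u_i-u|\le\tau_-$ has $q_i\ge\tau_-/(2n)$. A deleted index has $q_i\le1$ and $s_i\ge\sqrt\omega/3$. The deleted indices thus have total $\pi$-mass at most $\exp(C\log^2n-\sqrt\omega/3)\le1/n$.

(iii) Let $\Psi(s)=\int_{-\infty}^s\psi$. By (8), $\zeta_i=\tau\psi(s_i)+O(\delta)$. The derivative of $s_i$ in the direction $\zeta$ is
$$\dot s_i=\tau^{-1}\sum_{j<i}q_j\zeta_j=\tau\Psi(s_i)+O(\omega\delta).$$
Write Cov for the covariance under $\pi$, and put $g=\beta\psi-\Psi\tanh$. Then
$$\begin{aligned}D\Phi[\zeta]&=\mathrm{Cov}(\tanh s,\ \beta\zeta-\dot s\tanh s)+\sum_i\pi_i\dot s_i/\cosh^2s_i\\&=\tau\big\{\mathrm{Cov}(\tanh,g)+\langle\Psi/\cosh^2\rangle\big\}+O(\omega\delta).\end{aligned}$$
On the other hand,
$$\tau\,\partial_u\langle g\rangle=\mathrm{Cov}(\tanh,g)-\langle g'\rangle,\qquad g'=\beta\psi'-\psi\tanh-\Psi/\cosh^2 .$$
So the expression in braces equals $\langle\beta\psi'-\psi\tanh\rangle+\tau\,\partial_u\langle g\rangle$. The $\nu$-integral of the last term is bounded by $6\|g\|_\infty\tau_+/\ell\le C|e_\beta|\omega^{-1/2}$. Finally, $\omega\delta/\tau\le\omega^{-1}$.

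(iv) The pointwise bounds follow from $|\Phi|\le1$. Put $\chi_\tau=\tau^{-1}\psi'(\cdot/\tau)$, which is even. Since $\psi'$ is smooth, compactly supported and of integral zero, Plancherel's theorem gives Calderón's identity
$$\int_0^\infty\|\chi_\tau*g\|_2^2\,\frac{d\tau}\tau=C\|g\|_2^2,\qquad g\in L_2(\mathbb R).$$
Hence
$$\Big|\int Hg\Big|\le\int|\chi_\tau*g(u)|\,d\nu\le\Big(\int|\chi_\tau*g(u)|^2d\nu\Big)^{1/2}\le\frac{C\|g\|_2}{\sqrt{\Lambda\ell}} .\qquad□$$

We now use the randomness of the signs. Prolong the sequence by $y_i=\pm n^{-1/2}$ for $i>n$, with independent fair signs. Prolong the data by the values $G(y_1+\dots+y_i)$. Then $\kappa_k,\xi_k,S_k,J_k$ are defined for all $k$, and the complete blocks of the real sample are unchanged.

Let $\mathscr G_i$ be generated by all the $|y_j|$ together with $y_1,\dots,y_i$. Then $\mathscr E\in\mathscr G_0$, and each $\kappa_k$ is a finite stopping time. Given $\mathscr G_{\kappa_k}$, the later signs are independent and fair. Write $E_k$ for expectation given $\mathscr G_{\kappa_k}$.

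**Lemma 3.** *Let $\beta\in\mathscr B_n$ and $\Xi_k=S_k-\theta'(\xi_k)J_k$. On $\mathscr E$, for all $k$ and all $p\ge2$,*
$$|E_k\Xi_k|\le C\omega^{-1/2},\qquad(E_k|\Xi_k|^p)^{1/p}\le\frac C{|e_\beta|\sqrt{\Lambda\ell}} .$$

**Proof.** Write $\xi=\xi_k$, and number the increments after $\kappa_k$ from 1. The notation $O_*(x)$ stands for a variable whose $L_p$ norm under $E_k$ is at most $Cx$ for each $p$, uniformly in $(u,\tau)$. Such bounds are preserved by integration against $\nu$.

(a) *Freezing the coefficient.* Put $z_i=\sigma(\xi)y_i$ and $q_i^0=z_i^2$. Let $N'$ be the first index with $\sum_{i\le N'}q_i^0\ge(m_2/m_1)\ell$. Both $N'$ and $q^0$ are $\mathscr G_{\kappa_k}$-measurable.

We have $q_i=q_i^0e^{\eta_i}$ with $|\eta_i|\le\log(m_2/m_1)$. So the block is contained in $\{1,\dots,N'\}$, and on this index set both $q$ and $q^0$ satisfy (7). From now on we compute $\Phi$, $M$ and $J$ with all $N'$ indices. This leaves $M$ unchanged and, by Lemma 2(ii), alters $\Phi$ and $J$ by $O(1/n)$. A superscript 0 marks quantities computed from the $z_i$. In particular $\Phi^0$, $D\Phi^0$, $J^0$ and $H^0$ are $\mathscr G_{\kappa_k}$-measurable.

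Let $w_i=\sum_{j<i}z_j$ and $w^*=\max_{i\le N'+1}|w_i|$. The inequalities of Doob and Burkholder give
$$w^*=O_*(\sqrt\ell),\qquad M^0=O_*(\sqrt\tau).$$
By the mean value theorem, $\eta_i$ is the increment of $\theta\circ G$ between $\Gamma(\xi)$ and $\Gamma(\xi)+\tilde w_i/\sigma(\xi)$, for some $\tilde w_i$ between $w_i$ and $w_{i+1}$. The derivative $(\theta'\sigma)\circ G$ of $\theta\circ G$ is bounded and $\alpha$-Hölder. Therefore
$$\|\eta\|\le Cw^*,\qquad\|\eta-\theta'(\xi)w\|\le C\big((w^*)^{1+\alpha}+\sqrt\delta\big).$$
Lemma 2(i) now yields
$$\Phi-\Phi^0=O_*(\omega\sqrt\ell),\qquad J-J^0=O_*(\omega\sqrt\ell), \tag{9}$$
$$\Phi-\Phi^0=\theta'(\xi)D\Phi^0[w]+O_*(\omega^2\ell^{(1+\alpha)/2}). \tag{10}$$

(b) *The coefficient $M$.* Write $x_i=\bar x_i+\hat x_i$, where $\hat x_i$ is the conditional mean of $x_i$ given the past. If $y$ is the value of $Y$ before step $i$, then
$$\hat x_i=\tfrac12\{G(y+y_i)+G(y-y_i)\}-G(y),\qquad\bar x_i=\tfrac12\{G(y+y_i)-G(y-y_i)\}.$$
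Here $G'=\sigma\circ G$, and $G''=\frac12(\theta'\sigma^2)\circ G$ is bounded and $\alpha$-Hölder. Since $|z_i|\le2w^*$, we get
$$\hat x_i=q_i\big\{\tfrac14\theta'(\xi)+O((w^*)^\alpha)\big\},\qquad|\bar x_i-z_i|\le Cw^*|z_i|,\qquad\bar x_i^2\le Cq_i .$$

Let $\bar M=\sum\bar x_i\psi'(s_i)$. This is a sum of martingale differences, because $s_i$ depends only on the earlier steps. By (8), $\sum q_i\psi'(s_i)=O(\delta)$. Also $\sum q_i|\psi'(s_i)|\le C\tau$. Hence
$$M-\bar M=O_*(\tau\ell^{\alpha/2}). \tag{11}$$
Next, $|s_i-s_i^0|\le C\omega w^*$, so the $i$th martingale difference of $\bar M-M^0$ is bounded by $C\omega w^*|z_i|$. Burkholder's inequality and (11) give
$$M-M^0=O_*(\omega\ell). \tag{12}$$
In particular $M=O_*(\sqrt\ell)$, so the change of index set in (a) alters $e_\beta S_k$ by $O_*(\omega^{-1})$.

(c) *Expansion of $S_k$.* We use
$$\Phi M=\Phi^0M+(\Phi-\Phi^0)M^0+(\Phi-\Phi^0)(M-M^0).$$
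After division by $\tau$, three errors arise:

* the last term is $O_*(\omega^3\sqrt\ell)$, by (9) and (12);
* replacing $M$ by $\bar M$ in the first term costs $O_*(\ell^{\alpha/2})$, by (11);
* inserting (10) in the second term costs $O_*(\omega^{5/2}\ell^{\alpha/2})$.

All three are $O_*(\omega^{-1})$. Thus
$$e_\beta S_k=A+\theta'(\xi)B+O_*(\omega^{-1}),$$
where
$$A=\sum_i\bar x_iH^0(u_i),\qquad B=\int\frac{D\Phi^0[w]\,M^0}\tau\,d\nu .$$

The term $A$ is a sum of martingale differences, so $E_kA=0$. By Lemma 2(iv),
$$\sum_i\bar x_i^2H^0(u_i)^2\le C\sum_iq_iH^0(u_i)^2\le C\int(H^0)^2+C\delta\ell\tau_-^{-3}\le\frac C{\Lambda\ell}.$$
Hence $A=O_*((\Lambda\ell)^{-1/2})$.

By Lemma 2(i), $B=O_*(\omega^{3/2})$, which is of smaller order. Since $|J_k|\le C$ and $|e_\beta|\sqrt{\Lambda\ell}\le1$, the moment bound follows.

For the mean, note that $E_k(w_iM^0)=\sum_{j<i}q_j^0\psi'(s_j^0)=\zeta_i^0$. By linearity and Lemma 2(iii),
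$$E_kB=\int\frac{D\Phi^0[\zeta^0]}\tau\,d\nu=e_\beta\{J^0+O(\omega^{-1/2})\}.$$
Together with (9), this gives $|E_k\Xi_k|\le C\omega^{-1/2}$. □

**Lemma 4.** *On $\mathscr A$, outside an event of probability at most $Cn^{-c}$, at least $K$ complete blocks start in each bin.*

**Proof.** The complete blocks and the final incomplete one, cut at index $n$, cover the time interval $[0,t_n]$. On $\mathscr E$, the $y_i^2$ of each of them sum to at most $2\ell/m_1$, so each lasts at most $c_1\ell$.

Recall that $h\asymp\ell^{1/4}$ and that $G$ is Lipschitz. With probability $1-O(1/n)$, the process $X$ therefore oscillates by less than $h/4$ on every time interval of length $c_1\ell$ in $[0,2]$. In that case, any block during which $X$ visits the middle half of a bin starts in that bin.

On $\mathscr A$, the time spent in this middle half is at least $vh/2$. So at least $vh/(2c_1\ell)-1\ge K$ complete blocks start in the bin. □

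#### 2.1.2. Completion of the proof

Fix $\beta\in\mathscr B_n$, and apply the quota rule to the blocks $k<n$ of the prolonged sequence. Whether block $k$ is kept is then $\mathscr G_{\kappa_k}$-measurable, and at most $K$ blocks are kept per bin. If $\beta$ is accepted, the kept blocks are exactly those of (4). Put
$$U^\beta(x)=\frac{1_{\mathscr E}}K\sum_{k\text{ kept}}|I_k\cap[d,x]|\,(\Xi_k-E_k\Xi_k).$$

(a) Suppose that $\mathscr E$ holds and that $\beta$ is accepted. Since $|J_k|\le C$, the kept blocks of a bin $I$ satisfy $K\le\sum J_k\le K+C$ and $\sum|J_k|\le CK$. So, for $x\in I$,
$$\frac1K\sum\theta'(\xi_k)J_k=\theta'(x)+O(h^\alpha+K^{-1}).$$
Integrate in $x$ and use the first bound of Lemma 3. Truncation can only reduce the error, so
$$\sup_D|T_n^\beta-\theta_D|\le\sup_D|U^\beta|+Cn^{-c}. \tag{13}$$

(b) For $x<x'$ in $D$, the increment $U^\beta(x')-U^\beta(x)$ is a sum of the martingale differences $\Xi_k-E_k\Xi_k$ with predictable weights. The squares of these weights sum to at most $h(x'-x)/K\le C\ell(x'-x)$. Rosenthal's inequality and Lemma 3 give, for $p>2$,
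$$\tilde E|U^\beta(x')-U^\beta(x)|^p\le C\Big(\frac{x'-x}{e_\beta^2\Lambda}\Big)^{p/2}.$$
Since $U^\beta(d)=0$, Kolmogorov's continuity criterion yields
$$\Big(\tilde E\sup_D|U^\beta|^p\Big)^{1/p}\le\frac C{(1+\beta)\sqrt{\log n}} . \tag{14}$$

(c) By Lemmas 1 and 4, on $\mathscr A$ and outside an event of probability at most $Cn^{-c}$, the event $\mathscr E$ holds and $\beta(\rho)$ is accepted. The loss is bounded on the exceptional event. It remains to check that
$$\frac1{1+\beta(\rho)}\le C\,\frac{\rho\wedge\log n}{\log n},\qquad\rho\ge\rho_0 . \tag{15}$$
If $\log n\ge8\|\psi\|_\infty(\rho+C_0)$, then $\beta(\rho)\ge\log n/(2\rho+2C_0)$. Otherwise $\rho\ge c\log n$. In both cases (15) holds. Theorem 1 follows from (13)–(15). □

### 2.2. Proof of Theorem 2

Take any sequence $\rho=\rho_n\in[\rho_0,\infty]$. Let $\sigma_0$ be as in the definition of attainability, and let $p_0>0$ be the probability appearing there. We draw the clock at random and compare two coefficients.

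#### 2.2.1. A prior on clocks

We use a lognormal multiplicative cascade (see Kahane and Peyrière, 1976). Let $L=\lceil\log_2n\rceil$, let the $g_{j,l}$ be independent standard Gaussian variables, and put
$$\mu=c_2\frac{\rho\wedge\log n}{\log n},\qquad F_i=\mu\sum_{j=0}^Lg_{j,\lceil i2^{-j}\rceil},\qquad\Delta_i(F)=\frac3{2n}\,e^{F_i-\mu^2(L+1)/2}.$$
The covariance matrix $\Sigma$ of $F$ is invertible, because of the level $j=0$.

**Lemma 5.** *If $c_2$ is small enough, the resulting clock belongs to $\mathscr T_n(\rho)$ with probability at least $1-p_0/10$.*

**Proof.** With probability at least $1-2ne^{-2(L+1)}$, which tends to 1, we have
$$\max_i|F_i|\le2\mu(L+1)\le4c_2(\rho\wedge\log n). \tag{16}$$
If $c_2\le1/8$ and $4c_2<1-a$, this gives the conditions on the ratio and on the mesh.

Next, $Et_n=3/2$. There are at most $n2^j$ pairs $(i,i')$ for which $j$ is the lowest level with $\lceil i2^{-j}\rceil=\lceil i'2^{-j}\rceil$. For these pairs $\Sigma_{ii'}=\mu^2(L+1-j)$. Hence
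$$\mathrm{Var}\,t_n\le9\sum_{r\ge1}2^{-r}(e^{\mu^2r}-1)\le Cc_2^2 .$$
Chebyshev's inequality completes the proof. □

#### 2.2.2. Two coefficients

Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(d)=0$ and $\varphi(d')=1$, and put $\sigma_\varepsilon^2=\sigma_0^2e^{\varepsilon\varphi}$. For this coefficient $\theta_D(d')=\varepsilon$.

Let $\Gamma_\varepsilon(x)=\int_{x_0}^xdy/\sigma_\varepsilon(y)$ and $X=\Gamma_\varepsilon^{-1}(Y)$, where $Y$ is a Brownian motion independent of $F$. Then $X$ solves (1) with coefficient $\sigma_\varepsilon$ and drift $\sigma_\varepsilon\sigma_\varepsilon'/2=O(\varepsilon)$. Assumptions A and B hold for small $\varepsilon\ge0$. Write $\mathbf P_\varepsilon$ for the joint law of clock and path, and $\mathbf Q_\varepsilon$ for the law of the data.

**Lemma 6.** *The Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(\mathbf Q_0,\mathbf Q_\varepsilon)\le C\varepsilon+C\varepsilon^2\mu^{-2}\log n .$$

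**Proof.** Write $X_i=X_{t_i}$ and $x_i=X_i-X_{i-1}$. Define
$$k(x,y)=2\log\int_0^1e^{-\varepsilon\varphi(x+r(y-x))/2}\,dr,\qquad k_i=k(X_{i-1},X_i),\qquad\mathbf k=(k_i)_{i\le n}.$$
The function $k$ and its derivatives of orders 1 and 2 are bounded by $C\varepsilon$. Moreover,
$$\Gamma_\varepsilon(X_i)-\Gamma_\varepsilon(X_{i-1})=\sigma_0^{-1}e^{k_i/2}x_i,\qquad\Gamma_\varepsilon'(X_i)=\sigma_0^{-1}e^{k(X_i,X_i)/2}.$$

Let $p$ be the density of $F$, and let $\mathrm n(\cdot\,;s)$ be the centred Gaussian density of variance $s$. Under $\mathbf P_\varepsilon$, the vector $(F,X_1,\dots,X_n)$ has density
$$p(F)\prod_i\mathrm n\big(x_i;\sigma_0^2\Delta_i(F-\mathbf k)\big)\,e^{(k(X_i,X_i)-k_i)/2}.$$
The vector $\mathbf k$ depends only on the data. So the substitution $F\mapsto F-\mathbf k$ has Jacobian 1 and leaves the data unchanged. Compare the law of $(F-\mathbf k,X_1,\dots,X_n)$ under $\mathbf P_\varepsilon$ with the law of $(F,X_1,\dots,X_n)$ under $\mathbf P_0$. Since taking marginals decreases the divergence,
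$$\mathrm{KL}(\mathbf Q_0,\mathbf Q_\varepsilon)\le\mathbf E_0\Big[F^{\mathsf T}\Sigma^{-1}\mathbf k+\tfrac12\mathbf k^{\mathsf T}\Sigma^{-1}\mathbf k-\tfrac12\sum_i\big(k(X_i,X_i)-k_i\big)\Big]. \tag{17}$$

Under $\mathbf P_0$ we have $x_i=\sigma_0\sqrt{\Delta_i(F)}Z_i$, with standard Gaussian $Z_i$ independent of each other and of $F$. Thus the $x_i$ are martingale differences and $\mathbf E_0x_i^2=3\sigma_0^2/(2n)$. Since
$$k(X_i,X_i)-k_i=\partial_1k(X_{i-1},X_{i-1})\,x_i+O(\varepsilon x_i^2),$$
the last term of (17) contributes $O(\varepsilon)$.

As a function of $(F,Z)$, the variable $X_{i-1}$ does not involve $F_i$, while $\partial x_i/\partial F_i=x_i/2$. Gaussian integration by parts and the same Taylor expansion give
$$\mathbf E_0F^{\mathsf T}\Sigma^{-1}\mathbf k=\sum_i\mathbf E_0\frac{\partial k_i}{\partial F_i}=\tfrac12\sum_i\mathbf E_0\big[\partial_2k(X_{i-1},X_i)\,x_i\big]=O(\varepsilon).$$

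Finally, $\mu^2\mathbf k^{\mathsf T}\Sigma^{-1}\mathbf k$ is the minimum of $\sum c_{j,l}^2$ over all representations $k_i=\sum_{j=0}^Lc_{j,\lceil i2^{-j}\rceil}$. Let $i(j,l)=(l-1)2^j+1$ be the first index of the cell $(j,l)$. One such representation is the telescoping one,
$$c_{L,1}=k_1,\qquad c_{j,l}=k_{i(j,l)}-k_{i(j+1,\lceil l/2\rceil)}\quad(j<L).$$
The two indices in $c_{j,l}$ differ by at most $2^j$, so $\mathbf E_0c_{j,l}^2\le C\varepsilon^22^j/n$. Level $j<L$ has at most $2n2^{-j}$ cells. Therefore $\mathbf E_0\mathbf k^{\mathsf T}\Sigma^{-1}\mathbf k\le C\varepsilon^2\mu^{-2}(L+1)$. □

**Proof of Theorem 2.** Take $\varepsilon=c_3\mu/\sqrt{\log n}=c_2c_3r_n(\rho)$. By Lemma 6 and Pinsker's inequality, we can fix $c_3$ so that $\mathbf Q_0$ and $\mathbf Q_\varepsilon$ are within $p_0/10$ in total variation. The event $\mathscr A$ is not a function of the data, so we approximate it from inside by one.

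Let $A^*$ be the event that the occupation density of $x_0+\sigma_0Y$ at time 1 exceeds $v$ throughout $D$. It has probability $p_0$. Choose a continuous function $\chi:C[0,1]\to[0,1]$ with $E|\chi(Y)-1_{A^*}|\le p_0/10$.

The density $L_1^x$ equals $\Gamma_\varepsilon'(x)$ times the local time of $Y$ at $\Gamma_\varepsilon(x)$. Brownian local time is continuous and $\varepsilon\to0$. So, under both hypotheses, the event $A^*\cap\{\mathbf t\in\mathscr T_n(\rho)\}\setminus\mathscr A$ has probability $o(1)$.

Let $\hat Y$ be the polygonal path with value $(X_i-x_0)/\sigma_0$ at time $\sigma_0^{-2}\sum_{j\le i}x_j^2$. We keep it constant after its last vertex and restrict it to $[0,1]$. It is a function of the data. We have $X_i-x_0=\sigma_0Y_{t_i}(1+O(\varepsilon))$ and $x_i=\sigma_0(Y_{t_i}-Y_{t_{i-1}})(1+O(\varepsilon))$. Together with the third condition in $\mathscr E$, this shows that $\|\hat Y-Y\|_\infty\to0$ in probability on $\{\mathbf t\in\mathscr T_n(\rho)\}$, under both hypotheses.

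Given an estimator $T_n$, let $\phi=1\{T_n(d')>\varepsilon/2\}$, and put $\mathscr A'=\mathscr A\cap\{\mathbf t\in\mathscr T_n(\rho)\}$. The preceding facts and Lemma 5 give
$$\begin{aligned}\mathbf P_0(\phi=1,\mathscr A')+\mathbf P_\varepsilon(\phi=0,\mathscr A')&\ge\mathbf E_0[\phi\chi(\hat Y)]+\mathbf E_\varepsilon[(1-\phi)\chi(\hat Y)]-\tfrac4{10}p_0-o(1)\\&\ge\mathbf E_0\chi(\hat Y)-\tfrac5{10}p_0-o(1)\\&\ge\tfrac3{10}p_0-o(1),\end{aligned}$$
uniformly in $T_n$. So one of the two probabilities on the left is at least $p_0/10$. For that hypothesis and some clock in $\mathscr T_n(\rho)$, the event $\mathscr A\cap\{|T_n(d')-\theta_D(d')|\ge\varepsilon/2\}$ has probability at least $p_0/10$. Hence $\mathscr R(T_n,\rho)\ge(p_0/10)^{1/\gamma}\varepsilon/2$. □

### 2.3. Proof of Theorem 3

We work again under $\tilde P$. The bounds (13) and (14) hold for every $\beta\in\mathscr B_n$ and every clock in $\mathscr T_n(\infty)$. The value of $\rho$ was used only to show that $\beta(\rho)$ is accepted.

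So on $\mathscr A$, outside an event of probability at most $Cn^{-c}$, we have $\hat\beta\ge\beta(\rho)$ and
$$\sup_D|T_n^*-\theta_D|\le\sum_{\beta\in\mathscr B_n,\ \beta\ge\beta(\rho)}\sup_D|U^\beta|+Cn^{-c}.$$
The positive elements of $\mathscr B_n$ grow geometrically. By (14), the $L_p$ norm of the sum is at most $C(1+\beta(\rho))^{-1}(\log n)^{-1/2}$. We conclude by (15). □

## 3. Extension to other diffusion models

### 3.1. A coefficient depending on both time and state

We return to the question of Section 1.1. Suppose that we observe $X_{i/n}$, $0\le i\le n$, where
$$dX_t=b(t,X_t)\,dt+f(t)\sigma(X_t)\,dW_t,\qquad X_0=x_0 .$$
Here $b$ and $\sigma$ satisfy Assumptions A and B, and $f$ is an unknown Borel function with $1\le f^2\le2$. Define $\mathscr R'(T_n)$ like $\mathscr R$, with the supremum over clocks replaced by one over $f$, and with $\mathscr A=\{\inf_DL_1^x\ge v\}$.

**Theorem 4.** *Let $v>0$ and $\gamma\in[1,\infty)$.*

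(a) *We have $\limsup_n(\log n)^{3/2}\,\mathscr R'(T_n^*)<\infty$.*

(b) *If $2v$ is attainable, then $\liminf_n(\log n)^{3/2}\inf_{T_n}\mathscr R'(T_n)>0$.*

**Proof.** In the time scale $\int_0^tf^2$, the process solves (1) with drift $b/f^2$, which satisfies Assumption A. It is observed at the times $t_i=\int_0^{i/n}f^2$, which form a clock in $\mathscr T_n(\log2)$. Its occupation density at time $t_n$ lies between $L_1^x$ and $2L_1^x$. Thus (a) follows from Theorem 3.

For (b), run the proof of Theorem 2 with level $2v$, $\rho=1$ and $c_2\le1/32$. On the event (16), every $n\Delta_i$ lies in $[1,2]$. The clock is then produced by the function with $f^2=n\Delta_i$ on $((i-1)/n,i/n]$, and the corresponding drift is $O(\varepsilon)$. Replacing $\{\mathbf t\in\mathscr T_n(\rho)\}$ by the event (16) in that proof gives (b). □

### 3.2. Random clocks

Theorems 1 and 3 are uniform over deterministic clocks. By conditioning, they hold for any random clock that is independent of $X$ and takes its values in $\mathscr T_n(\rho)$. Its law need not be known, and no stationarity or mixing is required. The prior of Section 2.2, conditioned on $\mathscr T_n(\rho)$, is a clock of this kind, so the rates cannot be improved in this setting either.

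Independence cannot be dropped. Take $b=0$, let the process run beyond time 2 if necessary, and sample when $\langle X\rangle$ reaches the multiples of $1/n$. The intervals then lie between $1/(m_2n)$ and $1/(m_1n)$, and the law of the data does not depend on $\sigma$.
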